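# Universality of Compressed Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Least-Squares Regression (CLSR) fits $K$ observations by least squares on a few random combinations of initial features, drawn before any data are seen. We ask what is lost by choosing the regression space in this way. We consider an arbitrary bounded class of target functions and an arbitrary convex family of input distributions. We prove that if linear smoothers learn the class at rate $K^{-\beta}$ with $1/2<\beta<1$, even with full knowledge of the input distribution, then CLSR with suitable initial features attains the same rate, using $O(K^{1-\beta})$ projections. For classes of type 2, the same holds against all estimators. The exponent $1/2$ is the exact threshold: we construct a class that a linear smoother learns at rate $K^{-1/2}$, and on which regression with any finite number of data-independent features has risk at least $1/4$.

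## 1 Problem setting

We observe $K$ i.i.d. pairs $(x_k,y_k)$, where $x_k$ has law $P$ on a measurable space $\mathcal X$ and $y_k=f^*(x_k)+\eta_k$. The noise is independent of the inputs and has law $\mathcal N(0,\sigma^2)$, $\sigma>0$. (The upper bounds only use that it is conditionally centered with variance at most $\sigma^2$.) We make two standing assumptions:

- $f^*$ belongs to a class $\mathcal F$ of measurable functions bounded by $L$.
- $P$ belongs to a convex family $\mathcal P$. Examples are the family of all distributions on $\mathcal X$, and the family of those whose density is bounded by a given constant.

The **excess risk** of an estimator $\widehat f$ is $\mathbb E\|\widehat f-f^*\|_P^2$.

**Notations:** *$\|\cdot\|_P$ is the norm of $L_2(P)$, and $\|f\|_{\mathcal P}=\sup_{P\in\mathcal P}\|f\|_P$. For features $\varphi:\mathcal X\to\mathbb R^N$ we write $f_\alpha=\alpha\cdot\varphi$ and $\Sigma_P=\mathbb E_P[\varphi(X)\varphi(X)^T]$. Vectors carry the Euclidean norm, and $T_L$ is truncation to $[-L,L]$.*

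CLSR was introduced by Maillard and Munos [16]. One draws an $M\times N$ matrix $A$ with i.i.d. standard Gaussian entries and forms the compressed features $\psi=A\varphi$. Their span $\mathcal G_M$ is the **compressed domain**. The estimate is $\widehat g_L=T_L(\widehat b\cdot\psi)$, where $\widehat b$ is the least-squares solution of minimal norm. With $M$ of order $\sqrt K$, they bound the estimation error by $K^{-1/2}\log K$ times the factor $\|\alpha\|\sqrt{\mathbb E\|\varphi(X)\|^2}$. They control this factor for rescaled orthonormal bases and univariate wavelets, and ask for further settings in which it is small.

The compressed domain ignores $P$, whereas many classical methods adapt to it. Nearest neighbors, local polynomials, splines with knots at the data, kernel ridge regression and principal component regression are all **linear smoothers**:

$$\widehat f(x)=\sum_{k} w_k(x;x_1,\dots,x_K)\,y_k .$$

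We allow the weights to be randomized and to depend on $P$. With $n$ observations, the best guarantees of linear smoothers and of arbitrary estimators are

$$R_n^{\rm lin}=\sup_{P\in\mathcal P}\ \inf_{\widehat f\text{ linear}}\ \sup_{f^*\in\mathcal F}\mathbb E\|\widehat f-f^*\|_P^2,\qquad R_n=\sup_{P\in\mathcal P}\ \inf_{\widehat f}\ \sup_{f^*\in\mathcal F}\mathbb E\|\widehat f-f^*\|_P^2 .$$

In both quantities the estimator is chosen after $P$. Our question is whether CLSR, whose features are chosen before $P$, can do as well.

**Our contribution:** For every $\mathcal F$, $\mathcal P$ and $K$, we show that there are initial features and a number of projections such that

$$\sup_{P\in\mathcal P}\ \sup_{f^*\in\mathcal F}\ \mathbb E\|\widehat g_L-f^*\|_P^2\ \le\ \Big(10+\frac{32L^2}{\sigma^2}\Big)\Big(\frac{\sigma^2}{K}+2\sum_{i\ge0}2^i\,R^{\rm lin}_{4^iK}\Big). \tag{1}$$

This is Theorem 2. It assumes no smoothness, no kernel and no structure on $\mathcal X$. When $R_n^{\rm lin}=O(n^{-\beta})$ with $\beta>1/2$, the series is $O(K^{-\beta})$. For classes of type 2, which include Sobolev balls with exponent $2\le p<\infty$, one may replace $R^{\rm lin}_n$ by a constant times $R_n$. Theorem 3 shows that the conclusion fails completely at $\beta=1/2$. The rate obtained in [16] is therefore the boundary beyond which random projections match all linear methods.

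In Section 4 we also bound the factor of [16] from both sides in terms of $R^{\rm lin}_n$. We then show that a fast linear rate forces the usual capacity condition of kernel methods, and that the rate survives when the inputs are chosen by an adversary.

**Related works:** Fast rates for random features are known when the target is described through a given kernel [3, 22]. The multiresolution constructions of [17] treat classical smoothness spaces. Here no kernel is given, and the task is to produce one from a statistical hypothesis.

Kamath, Montasser and Srebro [13] distinguish random features that may depend on $P$ from those that may not. For the squared loss, Theorem 1 shows that the two have the same approximation rate whenever the former is $M^{-\gamma}$ with $\gamma>1/2$. Optimality among data-independent sketches of a matrix problem is studied in [9]. Our competitors are not required to be data-independent.

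A threshold at exponent $1/2$ also appears for random sections of ellipsoids [11] and for sampling recovery [14]. In those works the $L_2$ norm is fixed and known. Comparing linear and nonlinear risks through Gaussian priors follows [8, 12]. Proposition 2 extends the weighted trace-norm formula for the factorization norm $\gamma_2$ [15] to other spectral functions.

## 2 Approximation in the compressed domain

The effect of the projection is controlled by the effective dimension of the features. The following statement is a form of the Gaussian range-finder bound of [10]. Its proof is in Appendix A.

**Proposition 1** *If $M\ge 2\operatorname{tr}\big(\Sigma_P(I+\Sigma_P)^{-1}\big)+2$, then for every $\alpha\in\mathbb R^N$,*
$$\mathbb E\inf_{g\in\mathcal G_M}\|g-f_\alpha\|_P^2\le\|\alpha\|^2 .$$

We thus need features that have small effective dimension under every $P\in\mathcal P$ and represent every target with small coefficients.

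Let $\mu$ be a probability on finitely many functions $f_1,\dots,f_N\in\mathcal F$, and let $G_P=(\langle f_i,f_l\rangle_P)_{i,l}$ be their Gram matrix. Write $s_1(\mu,P)\ge s_2(\mu,P)\ge\cdots$ for the square roots of the eigenvalues of
$$\operatorname{diag}(\mu)^{1/2}\,G_P\operatorname{diag}(\mu)^{1/2},$$
followed by zeros. Note that $\sum_js_j^2\le L^2$. For $t>0$, define
$$\bar s_j=\sup_{\mu,P}s_j(\mu,P),\qquad D(t)=\sup_{\mu,P}\sum_j\min\Big(1,\frac{s_j(\mu,P)}{t}\Big).$$

### 2.1 Choice of the initial features

We use Sion's minimax theorem [23] in the following form. Infimum and supremum may be exchanged for a continuous convex-concave function on a product of finite-dimensional convex sets, one of which is compact.

Call a pair $(h,H)$ of continuous functions on $[0,\infty)$ **admissible** if $h(u)=\int\frac{u}{1+\lambda u}\,d\nu(\lambda)$ for a positive measure $\nu$ on $[0,\infty)$, if $H(0)=0$, and if
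$$\inf_{q>0}\big[h(v^2/q)+q\big]\le H(v)\qquad\text{for all }v\ge0 .$$
We will use four admissible pairs.

| $h(u)$ | $\nu$ | choice of $q$ | $H(v)$ |
|---|---|---|---|
| $u/(1+u)$ | unit mass at $1$ | $q=v$, or $q\to0$ | $2\min(1,v)$ |
| $u$ | unit mass at $0$ | $q=v$ | $2v$ |
| $u^\theta$, $0<\theta<1$ | $c_\theta\lambda^{-\theta}d\lambda$ | $q=v^{2\theta/(1+\theta)}$ | $2v^{2\theta/(1+\theta)}$ |
| $\log(1+u)$ | Lebesgue on $[0,1]$ | $q=\min(1,v)$ | $4\log(1+v)$ |

**Proposition 2** *Let $(h,H)$ be admissible, let $t,\delta>0$, and let $f_1,\dots,f_N\in\mathcal F$. There are $N$ features in the span of these functions, and vectors $\alpha_i$ with $f_i=f_{\alpha_i}$, such that*
$$\sup_{P\in\mathcal P}\operatorname{tr}h(\Sigma_P)+\frac{\max_i\|\alpha_i\|^2}{t^2}\ \le\ \delta+\sup_{\mu,P}\sum_jH\Big(\frac{s_j(\mu,P)}{t}\Big). \tag{2}$$

**Proof:** For a positive definite $N\times N$ matrix $Q$, set
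$$\varphi=Q^{-1/2}(f_1,\dots,f_N)^T,$$
and let $\alpha_i$ be the $i$-th column of $Q^{1/2}$. Then $f_{\alpha_i}=f_i$, $\|\alpha_i\|^2=Q_{ii}$ and $\Sigma_P=Q^{-1/2}G_PQ^{-1/2}$.

Let $\mathcal C$ be the closure of $\{G_P:P\in\mathcal P\}$. It is compact, and it is convex because $\mathcal P$ is. The left side of (2) is the maximum, over $G\in\mathcal C$ and $\mu$ in the simplex, of the continuous function
$$\Phi(Q;\mu,G)=\int\operatorname{tr}\big(G(Q+\lambda G)^{-1}\big)\,d\nu(\lambda)+\frac1{t^2}\sum_i\mu_iQ_{ii}.$$
Matrix inversion is convex, so $\Phi$ is convex in $Q$. The integrand is linear in $G$ when $\lambda=0$. When $\lambda>0$ it equals
$$\lambda^{-1}\big[N-\operatorname{tr}\big(Q(Q+\lambda G)^{-1}\big)\big],$$
which is concave in $G$. Hence $\Phi$ is jointly concave in $(\mu,G)$, and
$$\inf_Q\max_{\mu,G}\Phi=\max_{\mu,G}\inf_Q\Phi .$$

It remains to choose $Q$ for a known pair $(\mu,G)$. Suppose first that $\Delta=\operatorname{diag}(\mu)$ is invertible, and write $\Delta^{1/2}G\Delta^{1/2}=U\operatorname{diag}(s_j^2)U^T$ with $U$ orthogonal. The choice
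$$Q=t^2\Delta^{-1/2}U\operatorname{diag}(q_j)U^T\Delta^{-1/2}$$
gives $\Phi=\sum_j\big[h\big(s_j^2/(t^2q_j)\big)+q_j\big]$. Therefore $\inf_Q\Phi\le\sum_jH(s_j/t)$.

If some weights vanish, add a positive number to all weights, which only increases $\Phi$, and let that number tend to zero. The same bound follows by continuity. Again by continuity, the supremum of this bound over $\mathcal C$ equals its supremum over the matrices $G_P$. □

### 2.2 Approximation error

To pass from finitely many functions to the whole class, we use a determinant argument that is classical in the theory of $s$-numbers [19].

**Lemma 1** *If $j\bar s_j\to0$, then $\mathcal F$ has a finite $\varepsilon$-net for $\|\cdot\|_{\mathcal P}$, for every $\varepsilon>0$.*

**Proof:** Suppose not. Since $\mathcal F$ is bounded, there is then an $\varepsilon>0$ such that no finite-dimensional space is within $\varepsilon$ of all of $\mathcal F$. For any $N$, choose $f_1,\dots,f_N\in\mathcal F$, each at distance more than $\varepsilon$ from the span of its predecessors. Define $\mathcal C$ as above.

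By the minimax theorem, for each $i$ there is a Gram matrix $G_i\in\mathcal C$ for which the squared distance from $f_i$ to that span is at least $\varepsilon^2$. For $G=N^{-1}\sum_iG_i\in\mathcal C$, all these squared distances are at least $\varepsilon^2/N$. Their product is $\det G$. Taking $\mu$ uniform, we get
$$\prod_{j\le N}\bar s_j\ge\det(G/N)^{1/2}\ge(\varepsilon/N)^N .$$
Thus $\prod_{j\le N}(j\bar s_j)\ge(\varepsilon/e)^N$ for all $N$, which contradicts $j\bar s_j\to0$. □

**Theorem 1** *Assume that $j\bar s_j\to0$ and $D(t)<\infty$. There are finitely many initial features such that, for all $M\ge4D(t)+3$, all $P\in\mathcal P$ and all $f\in\mathcal F$,*
$$\mathbb E\inf_{g\in\mathcal G_M}\|g-f\|_P^2\le t^2\big(2D(t)+1\big).$$

**Proof:** Choose $\varepsilon>0$ with $t\sqrt{2D(t)+1/2}+\varepsilon\le t\sqrt{2D(t)+1}$. Apply Proposition 2 to a finite $\varepsilon$-net, with the first admissible pair and $\delta=1/2$. Under every $P\in\mathcal P$ the effective dimension is at most $2D(t)+1/2$, so Proposition 1 applies. It bounds the expected squared error of each net point by $t^2(2D(t)+1/2)$. The triangle inequality concludes. □

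For later use, comparison with an integral shows that if $\bar s_j=O(j^{-a})$ with $a>1$, then
$$D(t)=O(t^{-1/a})\qquad\text{and}\qquad\sum_j\log(1+\bar s_j/t)=O(t^{-1/a}). \tag{3}$$

**Remark 1** *Let $w_m=\sup_{P\in\mathcal P}\inf_{\dim V\le m}\sup_{f\in\mathcal F}\inf_{g\in V}\|f-g\|_P$ be the error of the best $m$ features designed for a known $P$. By the Eckart–Young theorem, $\sum_{j>m}s_j^2\le w_m^2$, so $\bar s_{2m}\le w_m/\sqrt m$. If $w_m=O(m^{-\gamma})$ with $\gamma>1/2$, take $t$ to be a large multiple of $M^{-\gamma-1/2}$. Theorem 1 and (3) then give root mean square error $O(M^{-\gamma})$ without knowledge of $P$.*

### 2.3 Computational issues

The initial features come from a convex program in $Q$, which is solved before any data are seen. Once the compressed features are evaluated, the regression costs $O(KM^2)$ operations. The number $N$ of initial features is the size of a net and may be very large. Our results concern statistical accuracy and the size of the compressed domain. We do not claim that the features can be computed efficiently for every class.

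## 3 Excess risk of Compressed Least-Squares Regression

### 3.1 Lower bounds for competing estimators

We now show that a good estimator forces the numbers $s_j$ to be small. If $\mathcal F$ is symmetric and convex, let $\|\cdot\|_{\mathcal F}$ be its gauge. Such a class has **type 2** with constant $C_2\ge1$ if
$$\mathbb E\Big\|\sum_i\xi_if_i\Big\|_{\mathcal F}^2\le C_2^2\sum_i\|f_i\|_{\mathcal F}^2$$
for all finite families in its span, where the $\xi_i$ are independent standard Gaussians. Hilbert balls have $C_2=1$. Balls of subspaces of $L_p$, $2\le p<\infty$, have $C_2\le\sqrt p$. This covers isotropic, anisotropic and mixed Sobolev balls in any dimension.

**Proposition 3** *For all $n\ge1$, all $\mu$ and all $P\in\mathcal P$:*

1. *$\sum_j\min(s_j^2,\sigma^2/n)\le2R_n^{\rm lin}$.*
2. *If $\mathcal F$ has type 2, then $\sum_j\min(s_j^2,\sigma^2/n)\le2\cdot10^4\,C_2^2R_n$.*
3. *If $\mathcal F$ is symmetric and convex, then $\min(s_m^2,m\sigma^2/n)\le2\cdot10^4R_n$ for every $m$.*

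**Proof:** Put $t^2=\sigma^2/n$. Consider a random target $W=\sum_j\xi_je_j$, where the finitely many functions $e_j$ are orthogonal in $L_2(P)$ with norms $c_j$. Let
$$\rho=\sum_j\frac{c_j^2t^2}{c_j^2+t^2}\ \ge\ \frac12\sum_j\min(c_j^2,t^2).$$
We claim that the loss $Z=\|\widehat f-W\|_P^2$ of any estimator satisfies
$$\mathbb EZ\ge\rho\qquad\text{and}\qquad\mathbb P(Z\ge\rho/4)\ge1/24. \tag{4}$$

We may assume $\rho>0$. Let $C=\operatorname{diag}(c_j)$ and $e(x)=(e_j(x))_j$. Given the data, $\xi$ is Gaussian with precision matrix
$$J=I+\sigma^{-2}\sum_{k\le n}e(x_k)e(x_k)^T,\qquad\text{and}\qquad \bar J:=\mathbb EJ=I+C^2/t^2 .$$
The conditional mean of $Z$ is thus at least $v=\operatorname{tr}(CJ^{-1}C)$. Let $u=\operatorname{tr}(C\bar J^{-1}J\bar J^{-1}C)$. Then $\mathbb Eu=\operatorname{tr}(C\bar J^{-1}C)=\rho$, and the Cauchy–Schwarz inequality gives $\rho^2\le uv$. By Jensen's inequality, $\mathbb Ev\ge\rho$. By Markov's inequality, $v\ge\rho/2$ with probability at least $1/2$.

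Conditionally on the data and on $\widehat f\in L_2(P)$, the variable $Z$ is the squared norm of a shifted Gaussian vector. Its second moment is therefore at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. This proves (4).

Now let $U$ be an orthogonal matrix that diagonalizes $\operatorname{diag}(\mu)^{1/2}G_P\operatorname{diag}(\mu)^{1/2}$, and take $e_j=\sum_i\sqrt{\mu_i}\,U_{ij}f_i$. These functions are orthogonal with norms $s_j$. The resulting $W$ has the law of $\sum_i\sqrt{\mu_i}\,\xi_if_i$.

*Part 1.* The risk of a linear smoother is a quadratic form in the target plus a constant. Its average under $\mu$ therefore equals its average under the law of $W$, which is at least $\rho$.

*Part 2.* Suppose that a Gaussian target lies in $\mathcal F$ with probability at least $48/49$. By (4),
$$R_n\ge\Big(\frac1{24}-\frac1{49}\Big)\frac\rho4\ge\frac{\rho}{192}. \tag{5}$$
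By the type 2 inequality and Markov's inequality, this applies to $W/(7C_2)$. For that target, $\rho\ge(98C_2^2)^{-1}\sum_j\min(s_j^2,t^2)$.

*Part 3.* We may assume $s_m>0$. The coefficients of $\sum_{j\le m}\xi_je_j$ on the functions $f_i$ have absolute sum at most $(\sum_{j\le m}\xi_j^2)^{1/2}$. Hence (5) applies to the target $(7\sqrt m)^{-1}\sum_{j\le m}\xi_je_j$. For that target, $\rho\ge\min(s_m^2,mt^2)/98$. □

### 3.2 Universality of CLSR

For the estimation error we use the leave-one-out bound of Mourtada, Vaškevičius and Zhivotovskiy [18]. Appendix B proves it in the form we need.

**Proposition 4** *For every fixed matrix $A$, every $P$ and every $f^*$ bounded by $L$,*
$$\mathbb E\|\widehat g_L-f^*\|_P^2\le\inf_{g\in\mathcal G_M}\|g-f^*\|_P^2+\frac{2(\sigma^2+4L^2)M}{K+1}.$$

From now on, $r_n$ denotes either $R_n^{\rm lin}$ or, when $\mathcal F$ has type 2, the quantity $10^4C_2^2R_n$.

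**Theorem 2** *Assume that $\Gamma_K=\sum_{i\ge0}2^ir_{4^iK}$ is finite. There are finitely many initial features and an integer $M\le8K\Gamma_K/\sigma^2+4$, depending only on $\mathcal F,\mathcal P,\sigma$ and $K$, such that for all $P\in\mathcal P$ and $f^*\in\mathcal F$,*
$$\mathbb E\|\widehat g_L-f^*\|_P^2\le\Big(10+\frac{32L^2}{\sigma^2}\Big)\Big(2\Gamma_K+\frac{\sigma^2}{K}\Big).$$
*The expectation is over the data and the projection.*

**Proof:** Let $t=\sigma/\sqrt K$ and $t_i=2^{-i}t$. Proposition 3 with $n=4^iK$ gives
$$\sum_j\min(s_j^2,t_i^2)\le2r_{4^iK}. \tag{6}$$
For every $s\ge0$,
$$\min(t^2,ts)\le\sum_{i\ge0}2^i\min(s^2,t_i^2).$$
Indeed, if $s\ge t$ the term $i=0$ suffices. If $0<s<t$, let $l$ be the first index with $t_l\le s$. The terms $i\ge l$ then sum to $2tt_l>ts$. Summing over $j$ and using (6), we obtain
$$t^2D(t)\le2\Gamma_K. \tag{7}$$

Next we check that $j\bar s_j\to0$. Fix $\delta>0$. For large $j$, choose $i$ with $\delta/(2j)<t_i\le\delta/j$. If $\bar s_j>\delta/j$, then (6) gives $2r_{4^iK}\ge jt_i^2$, hence $2^ir_{4^iK}\ge t\delta/4$. This is impossible for large $i$, because the series $\Gamma_K$ converges.

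We may therefore apply Theorem 1 with $M=\lceil4D(t)\rceil+3$. Together with Proposition 4, it yields
$$\mathbb E\|\widehat g_L-f^*\|_P^2\le(10\sigma^2+32L^2)\,\frac{D(\sigma/\sqrt K)+1}{K}. \tag{8}$$
Substituting (7) completes the proof. □

Summing the series gives the following consequence.

**Corollary 1** *Let $1/2<\beta<1$ and $\kappa\in\mathbb R$. If $R_n^{\rm lin}=O(n^{-\beta}\log^\kappa n)$, then CLSR with $M=O(K^{1-\beta}\log^\kappa K)$ projections of suitable features has excess risk $O(K^{-\beta}\log^\kappa K)$, uniformly over $\mathcal F$ and $\mathcal P$. If $\mathcal F$ has type 2, it is enough that $R_n=O(n^{-\beta}\log^\kappa n)$.*

In particular, when the minimax risk of a type 2 class has this order, CLSR is minimax optimal among all estimators, up to a constant factor.

We also record that, for $1/2<\beta<1$,
$$r_n=O(n^{-\beta})\quad\Longrightarrow\quad\bar s_j=O\big(j^{-1/(2-2\beta)}\big). \tag{9}$$
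To see this, use $j\min(s_j^2,\sigma^2/n)\le2r_n$ with $n=\lfloor cj^{1/(1-\beta)}\rfloor$. For $c$ small enough we have $j\sigma^2/n>2r_n$, so $s_j^2\le2r_n/j$.

## 4 Discussion

### 4.1 The threshold $K^{-1/2}$

The series in (1) diverges when $R_n^{\rm lin}$ is of order $n^{-1/2}$. The next result, proved in Appendix C, shows that the obstacle is real, and that it applies to every distribution of random features.

**Theorem 3** *There is a class $\mathcal F$ of $\{-1,0,1\}$-valued functions on a countable set with the following two properties.*

1. *For every $K$, a linear smoother that does not know $P$ has excess risk at most $(30+32\sigma^2)/\sqrt K$, for all $P$ and all $f^*\in\mathcal F$.*
2. *For every $M$, every random map $\psi:\mathcal X\to\mathbb R^M$ and every truncation level $L>0$, there are $P$ and $f^*\in\mathcal F$ such that*
$$\mathbb E\inf_{b\in\mathbb R^M}\|T_L(b\cdot\psi)-f^*\|_P^2\ge1/4 .$$

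### 4.2 The factor $\|\alpha\|\sqrt{\mathbb E\|\varphi(X)\|^2}$

We return to the question of [16]. Consider finite families of features and radii $\varrho$ such that each $f\in\mathcal F$ is within $\varepsilon$, in $\|\cdot\|_{\mathcal P}$, of some $f_\alpha$ with $\|\alpha\|\le\varrho$. Let $B_\varepsilon$ be the infimum of $\varrho\sup_P(\mathbb E_P\|\varphi(X)\|^2)^{1/2}$ over these choices, and let $B=\sup_{\varepsilon>0}B_\varepsilon$. Thus $B$ is finite when the factor can be kept bounded as the approximation error tends to zero.

**Corollary 2** *For every $\mathcal F$ and $\mathcal P$,*
$$\frac{2}{\sqrt{\sigma^2+L^2}}\ \sup_{i\ge0}\,2^iR^{\rm lin}_{4^i}\ \le\ B\ \le\ \frac{L^2}{\sigma}+\frac2\sigma\sum_{i\ge0}2^iR^{\rm lin}_{4^i}.$$

**Proof:** For the upper bound, assume that the series converges, so that Lemma 1 applies. Since $s\le\min(\sigma,s)+s^2/\sigma$, inequality (7) with $K=1$ gives $\sum_js_j\le(2\Gamma_1+L^2)/\sigma$. Apply Proposition 2 to an $\varepsilon$-net with $h(u)=u$ and $t=1$. Then use $2xy\le x^2+y^2$ and let $\delta\to0$.

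For the lower bound, consider the linear smoother
$$x\mapsto\varphi(x)^T(\Sigma_P+\lambda I)^{-1}\frac1n\sum_{k\le n}y_k\varphi(x_k).$$
Its bias has norm at most $\varepsilon+\varrho\sqrt\lambda/2$. Its variance is at most $(\sigma^2+L^2)\operatorname{tr}\Sigma_P/(4\lambda n)$. Optimizing in $\lambda$ and letting $\varepsilon\to0$ gives $R_n^{\rm lin}\le\frac B2\sqrt{(\sigma^2+L^2)/n}$. □

On any input space, the best factor is thus controlled from below by the supremum, and from above by the sum, of the same sequence.

### 4.3 Comparison with other methods

**Kernel methods.** Fast rates for kernel regression are usually derived from a capacity condition on the covariance operator [5]. Such a condition is also necessary, up to an arbitrarily small loss in the exponent. With the same loss, the features need not depend on $K$.

**Corollary 3** *Suppose $r_n=O(n^{-\beta})$, let $1/2<\beta'<\beta<1$, and put $\theta=1/\beta'-1$. There is a constant $C$ such that, for every $\varepsilon>0$, some finite family of features satisfies:*

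- *$\operatorname{tr}\Sigma_P^\theta\le C$ for all $P\in\mathcal P$;*
- *every $f\in\mathcal F$ is within $\varepsilon$, in $\|\cdot\|_{\mathcal P}$, of some $f_\alpha$ with $\|\alpha\|^2\le C$.*

*With these features and $M=O(K^{1-\beta'})$, CLSR has excess risk $O(K^{-\beta'})+2\varepsilon^2$ for all $K$. The constants do not depend on $\varepsilon$.*

**Proof:** We have $2\theta/(1+\theta)=2-2\beta'$, and $\sum_j\bar s_j^{\,2-2\beta'}$ is finite by (9). The two properties follow from Proposition 2, applied to an $\varepsilon$-net with $h(u)=u^\theta$ and $t=1$. Rescaling the features does not change CLSR. The risk bound therefore follows from Propositions 1 and 4, applied to $K^{\beta'/2}\varphi$, and from $u/(1+u)\le u^\theta$. □

**Nonlinear methods.** Without type 2, sparse methods such as wavelet thresholding can beat every linear smoother. On symmetric convex classes their advantage over CLSR is limited.

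**Corollary 4** *If $\mathcal F$ is symmetric and convex and $R_n=O(n^{-\beta})$ with $2/3<\beta<1$, then CLSR with suitable features has excess risk $O(K^{-(2-1/\beta)})$.*

**Proof:** Use part 3 of Proposition 3 with $n=\lfloor cm^{1/(1-\beta)}\rfloor$ and $c$ small. It gives $\bar s_m=O(m^{-a})$ with $a=\beta/(2-2\beta)>1$. Inequality (8) only requires the hypotheses of Theorem 1, so we conclude by (3). □

The exponents $\beta$ and $2-1/\beta$ are exactly the nonlinear and linear minimax exponents of Besov balls with $p=1$ [7].

**Deterministic features.** The randomness in Theorem 1 cannot be removed. For $\gamma>0$, let $\mathcal X=\{x\in\ell_2:\sum_jj^{2\gamma}x_j^2\le1\}$ and $\mathcal F=\{x\mapsto\alpha\cdot x:\|\alpha\|\le1\}$, and allow all $P$. Splitting off the first $m$ coordinates shows that $\sum_{j>m}s_j\le m^{-\gamma}$. Hence $\bar s_j=O(j^{-\gamma-1})$, and Theorem 1 gives root mean square error $O(M^{-\gamma-1/2})$.

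On the other hand, $\mathcal F$ contains an $(M+1)$-dimensional ball of radius $(M+1)^{-\gamma}$ for the uniform norm. The Kolmogorov $M$-width of such a ball equals its radius [20]. Apply this on finer and finer finite subsets of $\mathcal X$, where the minimax theorem identifies the uniform distance to a subspace with the largest $L_2(P)$ distance. Every fixed space of dimension $M$ then has worst-case error at least $(M+1)^{-\gamma}$. Random projection gains a factor of order $\sqrt M$.

**Online methods.** Features that work for every distribution also work for every sequence of inputs.

**Corollary 5** *Let $\mathcal P$ be the family of all distributions, and suppose $r_n=O(n^{-\beta})$ with $1/2<\beta<1$. For every $K$ there is an online forecaster such that, for all sequences $x_k\in\mathcal X$ and $y_k\in[-L,L]$,*
$$\sum_{k\le K}(\widehat y_k-y_k)^2-\inf_{f\in\mathcal F}\sum_{k\le K}(f(x_k)-y_k)^2=O(K^{1-\beta}).$$

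**Proof:** Let $P_K$ be the empirical measure of the inputs. The Vovk–Azoury–Warmuth forecaster with penalty $K\|\alpha\|^2$ has regret at most $K\|\alpha\|^2+L^2\log\det(I+\Sigma_{P_K})$ against $f_\alpha$ [6, Theorem 11.8]. Apply Proposition 2 to a uniform $1/K$-net, with $h(u)=\log(1+u)$, $t=K^{-1/2}$ and $\delta=1$. By (3) and (9), the regret against the net is $O(K^{1-\beta})$. Passing from the net to $\mathcal F$ adds at most $4L$. □

## 5 Conclusion

For rates $K^{-\beta}$ with $1/2<\beta<1$, least squares on a Gaussian projection of fixed features is as good in the worst case as any linear smoother that knows the input distribution. On classes of type 2 it is as good as any estimator. At the rate $K^{-1/2}$, adapting the regression space to the inputs can be necessary even for uniform consistency.

Two questions remain open. One is to identify the classes for which the initial features can be built and evaluated efficiently. The other is to find when a single family of features attains the best rate of each individual $P$, since our comparison is with the hardest member of a convex family.

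## A Proof of Proposition 1

**Proof:** By rotation invariance, assume $\Sigma_P=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the $k$ eigenvalues that are at least $1$. Let $\tau=\operatorname{tr}\Lambda_2$. The hypothesis implies $M\ge k+\tau+2$.

Split $A=(A_1,A_2)$ and $\alpha=(\alpha_1,\alpha_2)$ accordingly. Take $b=A_1(A_1^TA_1)^{-1}\alpha_1$, or $b=0$ if $k=0$. Then $A_1^Tb=\alpha_1$, and the mean of the inverse Wishart distribution gives $\mathbb E\|b\|^2=\|\alpha_1\|^2/(M-k-1)$. Since $A_2$ is independent of $b$,
$$\mathbb E\|f_\alpha-b\cdot\psi\|_P^2=\mathbb E\big\|\Lambda_2^{1/2}(\alpha_2-A_2^Tb)\big\|^2=\alpha_2^T\Lambda_2\alpha_2+\frac{\tau\|\alpha_1\|^2}{M-k-1}\le\|\alpha\|^2 .$$
□

## B Proof of Proposition 4

**Proof:** Draw $K+1$ observations. Let $\Pi$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the vectors of values of functions in $\mathcal G_M$. Put $\pi_k=\Pi_{kk}$, so that $0\le\pi_k\le1$ and $\sum_k\pi_k\le M$.

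Let $p_k$ be the untruncated prediction at $x_k$ computed from the other $K$ observations. If $y_k$ is replaced by $p_k$, that leave-one-out solution also solves the full least-squares problem. By linearity,
$$y_k-(\Pi y)_k=(1-\pi_k)(y_k-p_k).$$

Let $\mathbb E_k$ denote expectation over $\eta_k$ alone. Since $|f^*|\le L$, the quantity $\mathbb E_k(y_k-T_Lp_k)^2$ is at most $\mathbb E_k(y_k-p_k)^2$, and also at most $\sigma^2+4L^2$. Averaging these two bounds with weights $(1-\pi_k)^2$ and $1-(1-\pi_k)^2\le2\pi_k$ gives
$$\mathbb E_k(y_k-T_Lp_k)^2\le\mathbb E_k\big(y_k-(\Pi y)_k\big)^2+2\pi_k(\sigma^2+4L^2).$$

Average over $k$ and take expectations. The left side becomes the expected prediction error of $\widehat g_L$. The first term on the right becomes the expected minimal empirical error, which is at most the prediction error of any fixed $g\in\mathcal G_M$. Subtracting the noise variance from both sides gives the result. □

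## C Proof of Theorem 3

We use layered random graphs in the manner of Pyber, Rödl and Szemerédi [21], together with the sign-pattern counting of [2, 4].

**The graphs.** For each large integer $d$, take $n$ vertices called rows, and $d$ layers of points with sizes
$$n_k=n\,\omega^{-3^{d-k}},\qquad1\le k\le d .$$
Here $\omega$ is a large power of two depending on $d$. Then $n$ is a power of two so large that $n_1$ is an integer exceeding all layer sizes used for smaller $d$. There are at most $2n$ vertices, and $nn_k/n_{k+1}^2\le1/\omega$. Each row independently picks one uniformly random neighbor in each layer.

With positive probability, the following holds for every $k<d$:

> $(*)$ Every nonempty subgraph with at most $n_k$ rows, and with all its points in layers above $k$, has fewer than twice as many edges as vertices.

Indeed, after isolated points are deleted, a violating subgraph has $v\le(d+1)n_k$ vertices. There are at most $(2en/v)^v$ vertex sets of size $v$. For a given set, there are at most $dv$ relevant random choices, and each lands in the set with probability at most $v/n_{k+1}$. The failure probability for a given $k$ is therefore at most
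$$\sum_{v=1}^{(d+1)n_k}\Big(\frac{2en}{v}\Big)^v2^{dv}\Big(\frac v{n_{k+1}}\Big)^{2v}\le\sum_{v\ge1}\Big(\frac{2^{d+1}e(d+1)}{\omega}\Big)^v ,$$
which is less than $1/d$ for large $\omega$.

Fix a graph satisfying $(*)$. Every subgraph as in $(*)$ has a vertex of degree at most $3$. By removing such vertices one at a time, we can orient its edges with all out-degrees at most $3$.

**The class.** Warren's theorem [24], in the version that allows zero signs [1], states that $m$ real polynomials of degree at most two in $\ell\le m$ variables take at most $(16em/\ell)^\ell$ sign patterns.

Assign vectors $b_r$ and $z_x$ in $\mathbb R^{\lfloor\sqrt d\rfloor}$ to the rows and points. The products $b_r\cdot z_x$ on the $nd$ edges then take at most $\exp(O(n\sqrt d\log d))$ sign patterns. Independent uniform signs agree with a given pattern on at least three quarters of the edges with probability at most $e^{-nd/8}$. For all large $d$ we can therefore fix signs $\epsilon_{rx}\in\{-1,1\}$ such that, for every assignment of vectors,
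$$\epsilon_{rx}\,b_r\cdot z_x\le0\quad\text{on at least a quarter of the edges.} \tag{10}$$

Let $\mathcal X$ be the disjoint union of the layers of all these graphs. For each row $r$, let $f_r(x)=\epsilon_{rx}$ when $x$ is a neighbor of $r$, and $f_r(x)=0$ otherwise. The class $\mathcal F$ consists of these functions.

**Proof of part 2.** Take a graph with $d\ge M^2$, and let $P_r$ be uniform on the neighbors of row $r$. Truncation preserves signs, so each edge in (10) contributes a squared error of at least $1$. For every realization of $\psi$,
$$\frac1n\sum_r\inf_b\|T_L(b\cdot\psi)-f_r\|_{P_r}^2\ge\frac14 .$$
After taking expectations, some row satisfies the required bound.

**Proof of part 1.** We first show that, for every $P$ and every integer $m\ge1$, some space $V(P,m)$ of dimension at most $4m$ approximates all of $\mathcal F$ with squared $L_2(P)$ error at most $7/m$.

Let $S$ consist of the points of mass at least $1/m$ and of all layers of size at most $m$. The layer sizes are distinct powers of two, so $|S|\le3m$. Call a row *heavy* if its neighbors outside $S$ have total mass greater than $7/m$.

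Suppose that there are $m$ heavy rows, and consider the edges joining them to points outside $S$. In each graph involved, let $k$ be the first layer with $n_k>m$. Orient the edges to layers above $k$ with out-degrees at most $3$, using $(*)$. Orient the edges to layer $k$ away from the rows. Give each edge the mass of its point.

Each of the $m$ rows has at most four outgoing edges, of total mass at most $4/m$. Its incoming edges thus have mass greater than $3/m$, and the total incoming mass exceeds $3$. But each point has at most three outgoing edges, so this total is at most $3$. This contradiction shows that there are fewer than $m$ heavy rows. We take $V(P,m)$ to be the span of their functions and of the indicators of the points of $S$.

Now let $m=\lceil\sqrt K\rceil$. To predict at a point $x_{K+1}$, let $P'$ be the empirical measure of $x_1,\dots,x_{K+1}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the vectors of values of functions in $V(P',m)$. Return the last coordinate of $\Pi(y_1,\dots,y_K,0)^T$. This is a linear smoother that does not use $P$.

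Introduce a label $y_{K+1}$ at the test point. By exchangeability, the excess risk equals
$$\frac1{K+1}\,\mathbb E\sum_{k\le K+1}\big((\Pi y)_k-\Pi_{kk}y_k-f^*(x_k)\big)^2 .$$
Since $\sum_k\Pi_{kk}^2\le\operatorname{tr}\Pi\le4m$, this is at most
$$2\Big(\frac7m+\frac{4m\sigma^2}{K+1}\Big)+\frac{8m(1+\sigma^2)}{K+1}\le\frac{30+32\sigma^2}{\sqrt K}.$$
□
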